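\documentclass{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\G}{\mathcal{G}}
\newcommand{\pa}{\mathsf{par}}
\newcommand{\fa}{\mathsf{fam}}
\newcommand{\ctx}{\mathsf{ctx}}
\newcommand{\lev}{\mathsf{lev}}
\newcommand{\Ph}{\hat{P}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\eps}{\epsilon}
\newcommand{\para}[1]{\medskip\noindent{\bf #1}}

\title{Tracking Marginals of a Graphical Model over a Distributed Stream:\\
Compelled Edges Determine the Power of $\log m$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that is learned from a distributed stream has to be kept current with little communication. Zhang, Tirthapura and Cormode showed that the maximum likelihood estimate (MLE) of a Bayesian network can be tracked at a cost logarithmic in the number $m$ of observations. Their bound is at least linear in the number of parameters, which is enormous when the variables have large domains.

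We determine the price of removing this factor when probabilities under the MLE are wanted to within an additive error. Fix any network and any variable $Y$, and let $\ell-1$ be the largest number of compelled edges on a directed path ending at $Y$. Tracking a marginal probability of $Y$ over $k$ sites, to a sufficiently small fixed error, takes $\Theta(k\log^{\ell}m/\log(k+1))$ messages in the worst case, provided that $m$ is at least a suitable polynomial in $k$. The upper bound holds for domains of any size, and the lower bound for domains of size at least $3\log^{\ell-1}m$. Hence the cost can be both logarithmic in $m$ and independent of the domain sizes, for all variables, exactly when the network has no v-structure.
\end{abstract}

\section{Introduction}

Training data is often produced at many locations, and faster than it can be collected in one place. Consider traffic monitors spread over a large network, each recording the addresses, ports and outcomes of the connections that it sees. A Bayesian network describes the dependencies among such attributes by a directed acyclic graph (DAG), with a table of conditional probabilities at each vertex. An analyst would like to query the model fitted to all the data so far, at any time, without the monitors reporting every record.

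Zhang, Tirthapura and Cormode~\cite{ZTC18} studied this task in the continuous distributed monitoring model. They approximate the joint probabilities of the maximum likelihood estimate (MLE) to relative error $\eps$, with failure probability $\delta$, using
$O(\Gamma\sqrt{k}\,\eps^{-1}\log(1/\delta)\log m)$
messages for $k$ sites and $m$ observations. The factor $\Gamma$ is at least the total size of the tables. It is at least $J^{d+1}$ when the domains have size $J$ and some vertex has $d$ parents, so for attributes such as addresses it can exceed the length of the stream.

Some dependence on the domains is forced by relative error, since the first occurrence of a value changes a probability from zero to nonzero. Many uses of a model need only additive error. For instance, the experiments in~\cite{ZTC18} query events of probability at least $0.01$. This raises the question that we address: {\em for such queries, can the factor $\Gamma$ be removed while the cost stays logarithmic in $m$?}

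The answer depends on the graph. For the v-structure $A\to Y\leftarrow B$, the MLE after $t$ observations has
\[
\Ph(Y=1)=\sum_{a,b}\frac{F(a)}{t}\cdot\frac{F(b)}{t}\cdot\frac{F(a,b,Y=1)}{F(a,b)},
\]
where $F$ counts observations. A pair $(a,b)$ can carry constant weight in this sum although it has hardly been observed. Its last factor can then swing about $\log m$ times while $F(a,b)$ grows. Each time the stream doubles, the weight can pass to a fresh pair. So the answer can swing about $\log^2m$ times.

We find the corresponding exponent for every DAG. An edge is {\em compelled} if it has the same direction in all DAGs that define the same model. The {\em level} of a variable is one plus the largest number of compelled edges on a directed path ending at it. Let $h$ be the largest level in the network, and $n$ the number of variables.

\para{Contributions.}
All our bounds concern additive error, and worst-case streams that are chosen independently of the algorithm's coins.

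\noindent --- We give an algorithm that estimates the probability of any given event at any given time. It uses $O(nk\eps^{-2}\log(2/\delta)\,(1+nH_m/h)^h)$ messages, where $H_m$ is the harmonic number, whatever the domain sizes (Section~\ref{sec:upper}).

\noindent --- For every fixed DAG, every variable of level $\ell$, and every sufficiently small fixed error, tracking one marginal probability of that variable takes
\[
\Theta\Big(\frac{k}{\log(k+1)}\,\log^{\ell}m\Big)
\]
messages (Corollary~\ref{cor:main}). Here $m$ is at least a polynomial in $k$, and the domains have size at least $3\log^{\ell-1}m$. The lower bound allows messages of any length.

\noindent --- When $\ell\ge2$ and $k\ge2$, the factor $\sqrt{k}/\eps$ of~\cite{ZTC18} must also be given up. We prove a lower bound of $\Omega(k\eps^{-2}\log^{\ell}m/\log(k/\eps))$ bits, for a fixed DAG, small $\eps$, $m$ at least a polynomial in $k/\eps$, and domains of size at least $3\eps^{-2}\log^{\ell-1}m$ (Section~\ref{sec:bits}).

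\noindent --- If the network grows with the stream, almost nothing can be saved. There are networks with $O(\log m)$ variables, in-degree two and domains of size at most $m$ in which one binary marginal needs $\Omega(m/\log^2m)$ messages at error $1/50$ (Section~\ref{sec:special}).

\medskip
Both directions come from one auxiliary graph, which has an arc from $i$ to $j$ when the values of $i$ and its parents determine a row of the table of $j$. Inside a strongly connected component of this graph, the MLE agrees with the data, given the component's parents. So a whole component contributes only one logarithm. Different components can be ordered, and controlled by observations whose multiplicities lie on separate scales. So their logarithms multiply.

\section{Prior and Related Work}

The monitoring model was formalized by Cormode {\em et al.}~\cite{CMY08}. Huang {\em et al.}~\cite{HYZ12} showed that one counter costs $\Theta(\sqrt{k}\,\eps^{-1}\log m)$ messages for $k\le\eps^{-2}$, and the algorithms of~\cite{ZTC18} keep such a counter for each table entry. Our argument for the factor $k$ in the message bound is taken from~\cite[Theorem 2.3]{HYZ12}. Sampling from a distributed stream by random priorities was developed by Cormode {\em et al.}~\cite{CMYZ12}, and made optimal by Tirthapura and Woodruff~\cite{TW11}. Woodruff and Zhang~\cite{WZ12,WZ14} proved the lower bounds for distinct elements on which our bit bound rests. Felber and Ostrovsky~\cite{FO16} bound the cost of monitoring by the variability of the tracked quantity. We are not aware of an earlier superlogarithmic lower bound for tracking a query to a fixed Bayesian network, or of an earlier protocol for general networks whose message count is polylogarithmic in $m$ and independent of the domains.

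The closest techniques come from dynamic PageRank. Bahmani {\em et al.}~\cite{BCG10} maintain random walks under edge insertions, and Lofgren~\cite{Lof14} showed that an adversarial order makes this expensive. Jayaram {\em et al.}~\cite{JLMOS24} proved that explicitly maintaining PageRank on $N$ vertices to additive error $\alpha$ has amortized cost $(1/\alpha)^{\Theta(\log\log N)}$ under insertions. In effect, each step of a walk costs a logarithmic factor. Their hard instance steers the walk through a tree in depth-first order, using geometrically growing multiplicities, and we borrow this idea in Sections~\ref{sec:lower} and~\ref{sec:deep}. However, an edge insertion changes one transition distribution, whereas an observation changes all $n$ tables together. This coupling makes some steps of the walk free, and it obstructs steering at the others. Our contribution is to resolve its effect exactly, for every DAG.

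Compelled edges were studied by Verma and Pearl~\cite{VP90}, Chickering~\cite{Chi95}, and Andersson {\em et al.}~\cite{AMP97}. The lemmas of Section~\ref{sec:blocks} recast known properties of essential graphs~\cite{AMP97} and of decomposable models~\cite{Lau96} in terms of our auxiliary graph.

\section{Preliminaries}
\label{sec:prelim}

Let $\G$ be a DAG on $[n]=\{1,\dots,n\}$, numbered in topological order. Vertex $i$ carries a variable $X_i$ with at most $J$ values. Its parents form the set $\pa(i)$, and its family is $\fa(i)=\pa(i)\cup\{i\}$. A set is {\em ancestral} if it contains the parents of its members. We write $x[S]$ for the restriction of an assignment $x$ to $S$, and $\tv$ for total variation distance. The symbol $\log$ denotes the logarithm to base two, and we assume $m\ge4$.

\para{The MLE.}
The stream $\xi_1,\xi_2,\dots$ consists of at most $m$ full assignments. For a partial assignment $z$, let $F_t(z)$ be the number of the first $t$ observations that agree with $z$. An assignment $u$ to $\pa(i)$ is a {\em row} of table $i$. The MLE is
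\[
\Ph_t(x)=\prod_{i=1}^n\theta_{t,i}(x_i\mid x[\pa(i)]),\qquad
\theta_{t,i}(x_i\mid u)=\frac{F_t(x_i,u)}{F_t(u)}.
\]
A row with $F_t(u)=0$ is {\em unseen}, and uses a default distribution fixed in advance. Our results hold for every choice of defaults. We also write $\Ph_t(z)$ for marginal probabilities.

\begin{fact}
\label{fact:couple}
If $P$ and $P'$ are the distributions on an ancestral set $A$ given by tables $\theta$ and $\theta'$, then
\[
\tv(P,P')\le\sum_{i\in A}\sum_{u}P(u)\,\tv\big(\theta_i(\cdot\mid u),\theta'_i(\cdot\mid u)\big).
\]
\end{fact}
To see this, sample from both in topological order, coupling each step optimally while the samples agree. Each term bounds the probability that the first disagreement occurs in that row.

\para{Compelled Edges.}
A {\em v-structure} is a pair of edges $i\to j\leftarrow i'$ with $i,i'$ nonadjacent. Two DAGs are Markov equivalent if and only if they have the same skeleton and the same v-structures~\cite{VP90}. An edge is compelled if no equivalent DAG reverses it. An edge $i\to j$ is {\em covered} if $\pa(j)=\fa(i)$. Any two equivalent DAGs are joined by a sequence of reversals of covered edges~\cite{Chi95}.

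\para{Distributed Monitoring.}
We use the model of~\cite{HYZ12}. Each observation arrives at one of $k$ sites, and each message passes between one site and the coordinator. After an initial set-up, a party acts only when it receives an observation or a message. All exchanges finish before the next observation arrives. The coordinator answers queries from its messages and coins, without communicating. Memory is unrestricted, and our lower bounds allow public coins. The {\em cost} of an algorithm is its expected communication, maximized over streams. We use two known results.

\begin{lemma}[\cite{TW11}]
\label{lem:tw}
The coordinator can maintain one uniformly random element of a distributed stream of length at most $m$ using $O(k+k\log m/\log(k+1))$ messages in expectation.
\end{lemma}

\begin{lemma}[\cite{WZ14}]
\label{lem:wz}
There is a constant $c_0>0$ such that the following holds for all $k\ge2$ and all sufficiently large $s$. Let $k$ players hold sets $S_1,\dots,S_k\subseteq[s]$ and communicate over private channels. Any public-coin protocol that estimates $|\bigcup_pS_p|$ to relative error $c_0/\sqrt{s}$, with probability at least $2/3$, uses at least $c_0ks$ bits in the worst case.
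\end{lemma}

\para{Our Objective: Tracking a Query.}
\begin{definition}
An algorithm {\em $(\eps,\delta)$-tracks} an event $E$ if, for every stream and every $t$, the coordinator's estimate at time $t$ is within $\eps$ of $\Ph_t(E)$ with probability at least $1-\delta$.
\end{definition}
When we say that one algorithm tracks every event, the guarantee holds for each event separately, and the event need not be known in advance. Our lower bounds are for a single event $\{X_y=1\}$ that is known to all parties, where the domain of $X_y$ contains $0$ and $1$.

\section{Tracking Queries without Tracking the Tables}
\label{sec:upper}

\subsection{Strawman: Sampling the Observations}
A uniform sample of the observations is cheap to maintain, but it represents the empirical distribution, which may be far from $\Ph_t$. We need samples from the model itself. One such sample consults only $n$ rows, so the sites need to watch only those rows. The cost depends on how often the sample changes, and we first bound this quantity.

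\subsection{Blocks and Levels}
\label{sec:blocks}

\begin{definition}
Write $i\leadsto j$ if $\pa(j)\subseteq\fa(i)$. The {\em blocks} of $\G$ are the strongly connected components of this relation.
\end{definition}

\begin{lemma}
\label{lem:ctx}
All vertices of a block have the same parents outside the block.
\end{lemma}
\begin{proof}
Suppose $i\leadsto j$ within a block $B$, and let $v\in\pa(j)\setminus B$. Then $v\in\fa(i)$ and $v\ne i$, so $v\in\pa(i)$. Strong connectivity turns these inclusions into equalities.
\end{proof}

We call this common set the {\em context} $\ctx(i)$ of each vertex $i$ in the block. The parents of the first vertex of a block are exactly its context. Define
\[
\lev(i)=1+\max\{\lev(v):v\in\ctx(i)\},\qquad\text{with }\max\emptyset=0.
\]
Levels are constant on blocks and increase strictly along edges between blocks. So $\lev(i)-1$ is the largest number of such edges on a directed path ending at $i$, and the set $A_l=\{i:\lev(i)\le l\}$ is ancestral. The next lemma shows that this is the notion of level given in the introduction.

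\begin{lemma}
\label{lem:compelled}
An edge is compelled if and only if it joins different blocks. The largest level $h$ equals $1$ if and only if $\G$ has no v-structure.
\end{lemma}
\begin{proof}
Let $i\to j$ be covered, and put $S=\pa(i)$. Both before and after its reversal we have $i\leadsto j\leadsto i$. In both graphs, another vertex $v$ has an arc into $\{i,j\}$ exactly when $S\subseteq\fa(v)$, and an arc from $\{i,j\}$ exactly when $\pa(v)\subseteq S\cup\{i,j\}$. Thus a covered reversal takes place within a block and preserves all blocks. It follows that edges between blocks are compelled.

Conversely, let $B$ be a block. The set $\fa(i)\cap B$ is a clique when $i$ is the first vertex of $B$, and this property passes from $i$ to $j$ when $i\leadsto j$ within $B$. So $B$ contains no v-structure, and its skeleton is chordal. A chordal graph has an acyclic orientation without v-structures in which any prescribed vertex is a source, by maximum cardinality search~\cite{TY84}. Reorient $B$ in this way, making the head of a given edge a source. No cycle appears, since levels increase between blocks. No v-structure appears or disappears, since every context vertex is adjacent to all of $B$. Hence the edge is not compelled.

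Finally, the edges of a v-structure are compelled. If there is no v-structure, the whole skeleton is chordal, and the same reorientation reverses any given edge.
\end{proof}

\begin{lemma}
\label{lem:agree}
Let $\ctx(i)\subseteq S\subseteq\fa(i)$, let $z$ be an assignment to $S$, and let $w=z[\ctx(i)]$. If $F_t(w)>0$, then
$\Ph_t(z)=\Ph_t(w)\,F_t(z)/F_t(w)$.
\end{lemma}
\begin{proof}
Call a superset of $\ctx(i)$ {\em good} if the identity holds for all its assignments that extend $w$. The context itself is good. By summation, a subset of a good set is good if it contains the context. Now let $j$ be in the block of $i$, with $\pa(j)$ good. Then $\fa(j)$ is good: for a seen row $u$ we multiply the identity by $F_t(x_j,u)/F_t(u)$, and for an unseen row both sides are zero. So the family of the first vertex of the block is good, and goodness passes along $\leadsto$ to every family in the block.
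\end{proof}

\subsection{Bounding the Drift of the MLE}

Observation $\xi_t$ changes one row of table $i$, namely $u_{t,i}=\xi_t[\pa(i)]$. It moves that row by at most $1/F_t(u_{t,i})$ in total variation. In view of Fact~\ref{fact:couple}, we define the {\em drift} of table $i$ as
\[
D_i=\sum_{t}\frac{\Ph_{t-1}(u_{t,i})}{F_t(u_{t,i})}.
\]
Let $n_l$ be the number of vertices of level $l$, and put
\[
\Lambda_l=\prod_{a=1}^{l}(1+n_aH_m),\qquad \Lambda_0=1 .
\]
For $l\ge1$, the inequality of arithmetic and geometric means gives $\Lambda_l\le(1+nH_m/l)^l$.

\begin{lemma}
\label{lem:drift}
For every stream and every $l\le h$, we have $1+\sum_{i\in A_l}D_i\le\Lambda_l$.
\end{lemma}
\begin{proof}
We use induction on $l$, the case $l=0$ being trivial. Let $i$ have level $l$, and put $w_t=\xi_t[\ctx(i)]$. We first claim that
\begin{equation}
\label{eq:ctx}
\frac{\Ph_{t-1}(u_{t,i})}{F_t(u_{t,i})}\le\frac{\Ph_{t-1}(w_t)}{F_t(w_t)}.
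\end{equation}
Let $f=F_{t-1}(u_{t,i})$ and $g=F_{t-1}(w_t)$, so that $f\le g$. If $g=0$, both denominators are $1$ and the claim is clear. Otherwise, Lemma~\ref{lem:agree} shows that the left side is $\Ph_{t-1}(w_t)\frac{f}{g(f+1)}$, and the claim follows from $\frac{f}{f+1}\le\frac{g}{g+1}$.

Over the times at which $w_t$ equals a given $w$, the count $F_t(w)$ takes the values $1,2,\dots$ in turn. Summing~\eqref{eq:ctx} therefore gives
$D_i\le H_m\sum_w\max_t\Ph_t(w)$.
Also,
\[
\sum_w\max_t\Ph_t(w)\le1+\sum_t\sum_w\max\{0,\Ph_t(w)-\Ph_{t-1}(w)\}
\le1+\sum_{j\in A_{l-1}}D_j\le\Lambda_{l-1}.
\]
The middle step applies Fact~\ref{fact:couple} to $A_{l-1}$, which contains $\ctx(i)$. Hence $D_i\le H_m\Lambda_{l-1}$, and summing over the $n_l$ vertices of level $l$ completes the induction.
\end{proof}

\subsection{The \textsc{Sampler} Algorithm}

Fix $l$, and let $\eta=\eps/(4n)$. For each arriving observation and each $i\in A_l$, the site draws an independent {\em rank} $R\in\{0,1,\dots\}$ with $\Pr[R\ge a]=(1-\eta)^a$. The {\em value} of a seen row of table $i$ is the $i$th coordinate of the observation of highest rank in that row, and its {\em threshold} is that rank. Ties are broken by site number and then by arrival order. An unseen row has threshold $0$, and a value that the coordinator draws once from its default.

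The sample $Z_t$ on $A_l$ is defined in topological order: $Z_t[i]$ is the value of row $Z_t[\pa(i)]$ of table $i$. The algorithm keeps the sample, and the thresholds of the rows that it uses, known to all parties.

\para{\textsc{Rebuild}} (run at set-up and after each alert). For each $i\in A_l$ in order, every site reports its best rank and value, if any, in row $Z[\pa(i)]$. The coordinator then sends the row's value $Z[i]$ and its threshold to all sites.

\para{\textsc{Update}$(\xi)$.} The site sends an alert if, for some $i\in A_l$, we have $\xi[\pa(i)]=Z[\pa(i)]$ and the new rank is at least the threshold of this row.

\medskip
A rebuild takes $O(nk)$ messages. If there is no alert, induction on $i$ shows that the sample and its thresholds are unchanged. So the coordinator always holds $Z_t$.

\begin{lemma}
\label{lem:sampler}
For each $t$, the law of $Z_t$ is within $\eps/4$ of $\Ph_t$ on $A_l$ in total variation. The expected number of rebuilds is at most $2\Lambda_l$.
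\end{lemma}
\begin{proof}
Put $\lambda=1/(1-\eta)$. In a row with $F$ observations, a given one has the strictly largest rank with probability at most $1/F$. Since $\Pr[R\ge a]=\lambda\Pr[R>a]$, it has a largest rank, possibly tied, with probability at most $\lambda/F$. So the law of the value of row $u$ is pointwise at most $\lambda\,\theta_{t,i}(\cdot\mid u)$. Different tables use independent coins. Hence $\Pr[Z_t[S]=z]\le\lambda^{|S|}\Ph_t(z)$ for every ancestral $S\subseteq A_l$, and the total variation distance is at most $1-\lambda^{-n}\le n\eta=\eps/4$.

The row $Z_{t-1}[\pa(i)]$ depends only on the coins of earlier tables. So table $i$ causes an alert at time $t$ with probability at most $\lambda^{n-1}\Ph_{t-1}(u_{t,i})\cdot\lambda/F_t(u_{t,i})$. As $\lambda^n\le2$, Lemma~\ref{lem:drift} gives the second claim.
\end{proof}

\begin{theorem}
\label{thm:all}
For every network, every $l\le h$ and all $0<\eps,\delta<1$, there is an algorithm that $(\eps,\delta)$-tracks every event on the variables of $A_l$ at a cost of
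$O(nk\eps^{-2}\log(2/\delta)\,\Lambda_l)$
messages. Each message has $O(\log J+\log(n/\eps)+\log\log(m/\delta))$ bits.
\end{theorem}
\begin{proof}
Run $\lceil2\eps^{-2}\ln(2/\delta)\rceil$ independent copies of \textsc{Sampler}, and answer with the fraction of samples that lie in the event. Halt a copy, using $O(k)$ messages, if it ever draws a rank of at least $\eta^{-1}\ln(4nm/\eps)$. This happens to each copy with probability at most $\eps/4$. The bias of the answer is thus at most $\eps/2$, and Hoeffding's inequality gives the guarantee. A message holds at most a copy number, a value and a rank.
\end{proof}

\subsection{Improved Tracking of a Single Variable}

\begin{theorem}
\label{thm:one}
If $\lev(y)=\ell$, then for all $0<\eps,\delta<1$ the event $\{X_y=1\}$ can be $(\eps,\delta)$-tracked at a cost of
\[
O\Big(\eps^{-2}\log(2/\delta)\cdot\Lambda_{\ell-1}\cdot k\Big(n+\frac{\log m}{\log(k+1)}\Big)\Big)
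\]
messages.
\end{theorem}
\begin{proof}
Run \textsc{Sampler} on $A_{\ell-1}$, and let $w=Z[\ctx(y)]$. After each rebuild, restart the protocol of Lemma~\ref{lem:tw}, with fresh coins, on the observations that agree with $w$. The sites first feed it their stored observations, and then the new ones. The coordinator reads coordinate $y$ of the sampled observation. By Lemma~\ref{lem:agree}, this has law $\Ph_t(X_y\mid w)$ given $w$. If no observation agrees with $w$, all rows in the block of $y$ that extend $w$ are unseen, and the coordinator draws from $\Ph_t(X_y\mid w)$ using the defaults.

By Lemma~\ref{lem:sampler}, the result is within $\eps/4$ of the marginal of $X_y$, and the expected number of runs of the protocol is at most $2\Lambda_{\ell-1}$. We average independent copies as before.
\end{proof}

\para{Comparison with distributed counters.}
For fixed $\G$, $k$, $\eps$ and $\delta$, Theorem~\ref{thm:all} replaces the cost $O(\Gamma\log m)$ of~\cite{ZTC18} by $O(\log^hm)$, in exchange for additive error. When $J=m^{\Omega(1)}$, this is a reduction from polynomial to polylogarithmic cost. We next show that the exponent cannot be lowered for any DAG.

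\section{Lower Bounds for Every Network}
\label{sec:lower}

Fix $\G$ and a vertex $y$ of level $\ell$. Put $A=A_{\ell-1}$ and $K=\ctx(y)\subseteq A$. In this section, the constants $\eps_0$ and $C$ and all implied constants depend only on $n$. We take $\eps_0\le1/2$ small and $C$ large, and assume
\begin{equation}
\label{eq:regime}
0<\eps\le\eps_0,\qquad m\ge(k/\eps)^C.
\end{equation}
The hard stream has $\Omega(\log^{\ell-1}m)$ phases. Each phase moves constant model probability onto assignments to $K$ that are rare in the data. It then changes the conditional law of $X_y$ at these assignments many times.

Let $s\le\eps^{-2}$ be a positive integer, with $s=1$ if $\ell=1$. Set
\[
M=\lceil1/\eps\rceil,\qquad Q=\lfloor m^{1/(n+2)}\rfloor,\qquad
b=\Big\lfloor\frac{\log Q}{8}\Big\rfloor,\qquad
L=\Big\lfloor\frac{\log Q}{8\log(4kM)}\Big\rfloor .
\]
For $C$ large enough we have $b,L\ge1$ and
\begin{equation}
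\label{eq:small}
\max\big\{\,s,\ n/\eps,\ n(b^n+1)^n,\ 2^b,\ (4kM)^L\,\big\}\le Q^{1/8}.
\end{equation}
Order the strongly connected components of $\leadsto$ topologically. This gives {\em scales} $\sigma:[n]\to[n]$ that are constant on blocks and satisfy
\begin{equation}
\label{eq:scale}
\sigma(i)<\sigma(j)\quad\text{whenever $i\leadsto j$ and $i,j$ lie in different blocks.}
\end{equation}

\subsection{Steering the Model}

Each $i\in A$ takes values in $[b]^{\lev(i)}\cup\{*,\#\}$. The variables outside $A\cup\{y\}$ have one fixed value in all observations. The phases are indexed by $r\in[b]^{\ell-1}$, in lexicographic order. The {\em target} of phase $r$ is the assignment $x^r$ to $A$ with
\[
x^r[i]=(r_1,\dots,r_{\lev(i)}).
\]
For $\ell=1$, the set $A$ is empty and there is one phase. The {\em base observations} arrive at site $1$ and have $X_y=0$. They are of two kinds.

\begin{itemize}
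\item {\em Seeds.} The stream begins with one copy of every assignment to $A$ that uses the values above other than $\#$.
\item {\em Batches.} Phase $r$ begins with a batch for each $i\in A$ whose target value $x^r[i]$ was not its target in any earlier phase. The batch consists of $2^{r_{\lev(i)}}Q^{\sigma(i)}$ copies of the observation that equals $x^r$ on $\fa(i)$ and $*$ on the rest of $A$.
\end{itemize}

The batches of $i$ have total size at most $b^n2^bQ^{\sigma(i)}$. By~\eqref{eq:small}, for every integer $a\ge1$,
\begin{equation}
\label{eq:lowscale}
\text{the seeds and all batches of scale below $a$ have total size at most } Q^{1/8}+Q^{a-3/4}\le Q^{a}.
\end{equation}
Let $\mu_r$ be the MLE on $A$ computed from the base observations alone, up to and including the batches of phase $r$. Because of the seeds, a sample from $\mu_r$ visits only seen rows and never contains $\#$.

\begin{lemma}
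\label{lem:steer}
We have $\mu_r(x^r)\ge(3n)^{-n}$. In phase $r$, the number of base observations that agree with $x^r[K]$ is between $1$ and $Q^{\sigma(y)}$.
\end{lemma}
\begin{proof}
Let $j\in A$ have level $l$, and consider its row $u=x^r[\pa(j)]$. The assignment $x^r[\fa(j)]$ depends only on $r_1,\dots,r_l$. So the latest batch of $j$ contributes $2^{r_l}Q^{\sigma(j)}$ observations with value $x^r[j]$ to this row.

We now bound the total count of the row. Since $u$ contains no $*$, a batch of $i$ can agree with $u$ only if $i\leadsto j$. By~\eqref{eq:scale} and~\eqref{eq:lowscale}, the seeds and the batches from other blocks contribute at most $Q^{\sigma(j)}$.

Suppose that $i$ is in the block of $j$, and that a batch of $i$ from a phase $r'\le r$ agrees with $u$. If $l\ge2$, the common context of $i$ and $j$ contains a vertex of level $l-1$, which forces $(r'_1,\dots,r'_{l-1})=(r_1,\dots,r_{l-1})$. So for every $l$, the vertex $i$ has at most one such batch for each value $r'_l\le r_l$. Together these have size less than $2\cdot2^{r_l}Q^{\sigma(j)}$.

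The count of the row is therefore at most $3n\,2^{r_l}Q^{\sigma(j)}$, and the conditional probability of $x^r[j]$ is at least $1/(3n)$. Multiplying over $j$ proves the first claim.

For the second claim, a seed gives the lower bound. A batch of $i\in A$ that agrees with $x^r[K]$ has $K\subseteq\fa(i)$. Then $i\leadsto y_0$, where $y_0$ is the first vertex in the block of $y$. Hence $\sigma(i)<\sigma(y)$, and~\eqref{eq:lowscale} applies.
\end{proof}

If $s>1$, we split each target into $s$ parts. Choose a vertex $v\in K$, and replace every base observation by $s$ copies in which the value of $v$ carries a {\em tag} $q=1,\dots,s$. The new base model, which we again call $\mu_r$, is the old one with an independent uniform tag. Write $w_{r,q}$ for $x^r[K]$ with tag $q$, and $w_{r,1}=x^r[K]$ if $s=1$. Then
\[
\mu_r(w_{r,q})=\pi_r/s\quad\text{for some }\pi_r\ge(3n)^{-n},
\]
and each $w_{r,q}$ has the count that $x^r[K]$ had in Lemma~\ref{lem:steer}.

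\subsection{Probing the Target}

A {\em probe} with tag $q$ in phase $r$ is an observation that equals $w_{r,q}$ on $K$ and $\#$ on $A\setminus K$. Its {\em label} is its value of $X_y$. After its batches, each phase has $L$ {\em epochs}. At the start of an epoch, the assignments $w_{r,1},\dots,w_{r,s}$ have a common count $N$ and a common number of occurrences with $X_y=1$. The epoch depends on sets $S_1,\dots,S_k\subseteq[s]$, and has three steps.

\begin{enumerate}
\item For every tag, site $1$ receives $N$ probes with label $0$.
\item For $p=1,\dots,k$ in turn, site $p$ receives $2NM$ probes with label $1$ for each tag in $S_p$.
\item For $p=1,\dots,k$ in turn, site $p$ receives $2NM$ probes with label $1$ for each tag outside $S_p$.
\end{enumerate}

Step~3 restores the symmetry among the tags, with a new count of at most $4kMN$. Probes from earlier phases do not agree with $w_{r,q}$, because for $\ell\ge2$ the set $K$ contains a vertex of level $\ell-1$, whose target value is $r$. So the first epoch of each phase starts symmetrically, with $1\le N\le Q^{\sigma(y)}$. By~\eqref{eq:small}, the number of probes in the whole stream is at most
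\begin{equation}
\label{eq:probes}
b^n\,s\,(4kM)^L\,Q^{\sigma(y)}\le Q^{\sigma(y)+3/8}.
\end{equation}
By~\eqref{eq:lowscale} with $a=n+1$, the stream has length at most $sQ^{n+1}+Q^{n+3/8}\le m$. The number of epochs is
\begin{equation}
\label{eq:epochs}
b^{\ell-1}L=\Omega\big(\log^{\ell}m/\log(k/\eps)\big).
\end{equation}
Every probe also updates the tables of $A$. We must check that this does not undo the steering.

\begin{lemma}
\label{lem:stable}
Throughout the epochs of phase $r$, the marginal of $\Ph_t$ on $A$ is within $\eps$ of $\mu_r$ in total variation.
\end{lemma}
\begin{proof}
We apply Fact~\ref{fact:couple} with $P=\mu_r$, so only rows without $\#$ matter. A probe falls in such a row of table $j\in A$ only if $\pa(j)\subseteq K$. In that case $y\leadsto j$, and so $\sigma(j)\ge\sigma(y)+1$. A probe from phase $r'$ falls in the row $x^{r'}[\pa(j)]$, with its tag if $v\in\pa(j)$. This row already holds at least $Q^{\sigma(j)}$ base observations from a batch of $j$. By~\eqref{eq:probes}, all probes together move it by at most $Q^{-5/8}$. The distance is therefore at most $nQ^{-5/8}\le\eps$.
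\end{proof}

\begin{lemma}
\label{lem:epoch}
Let $\gamma_0=(3n)^{-n}/2$. In each epoch there are numbers $\beta$ and $\gamma\ge\gamma_0$, determined by the stream before Step~2, such that for all choices of the sets, at the end of Step~2,
\[
\Big|\,\Ph_t(X_y=1)-\beta-\gamma\,\frac{|U|}{s}\,\Big|\le2\eps,\qquad\text{where }U=\bigcup_pS_p .
\]
\end{lemma}
\begin{proof}
For an assignment $w$ to $K$ with $\mu_r(w)>0$, let $\phi_t(w)=F_t(w,X_y=1)/F_t(w)$. The denominator is positive because of the seeds. Put $g_t=\sum_w\mu_r(w)\phi_t(w)$. Lemmas~\ref{lem:agree} and~\ref{lem:stable} give $|\Ph_t(X_y=1)-g_t|\le\eps$.

Let $\beta$ be the value of $g_t$ after Step~1. At that time the $\phi_t(w_{r,q})$ have a common value $\phi\le1/2$. Step~2 raises $\phi_t(w_{r,q})$ to at least $M/(M+1)\ge1-\eps$ for each $q\in U$, and changes no other $\phi_t(w)$. So $g_t$ ends within $\eps$ of $\beta+\pi_r(1-\phi)|U|/s$. Take $\gamma=\pi_r(1-\phi)$.
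\end{proof}

\subsection{The Number of Messages}

\begin{theorem}
\label{thm:messages}
Let $\lev(y)=\ell$, assume~\eqref{eq:regime}, and suppose that every variable of level below $\ell$ has at least $3\log^{\ell-1}m$ values. Any algorithm that $(\eps,1/3)$-tracks $\{X_y=1\}$ has a cost of $\Omega(k\log^{\ell}m/\log(k+1))$ messages, whatever their length.
\end{theorem}
\begin{proof}
It suffices to treat $\eps=\eps_0$, and we take $\eps_0<\gamma_0/6$. Let $s=1$. The construction uses at most $b^{\ell-1}+2$ values for each variable of $A$, so the domains are large enough.

Fix an epoch and the stream before its Step~2. By Lemma~\ref{lem:epoch}, a correct estimate after Step~2 is at most $\beta+3\eps$ if $U$ is empty, and at least $\beta+\gamma-3\eps$ otherwise. So no estimate is correct in both cases.

Let $E_p$ be the event, over the coins, that site $p$ sends a message during Step~2 when $S_p$ is the only nonempty set. Outside $E_p$, the coordinator gives the same estimate as when all sets are empty, and so it errs on one of these two streams. Hence $\Pr[E_p]\ge1/3$.

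Now let all the sets equal $\{1\}$. If site $p$ receives no message during Step~2, it behaves as it does when $S_p$ is the only nonempty set, up to the first message that it sends. So on the event $E_p$ it sends or receives a message during Step~2. Each message involves only one site, and therefore the epoch costs at least $k/3$ messages in expectation. Make this choice of sets in every epoch, and apply~\eqref{eq:epochs}.
\end{proof}

Combining Theorems~\ref{thm:one} and~\ref{thm:messages}, we obtain our main result.

\begin{corollary}
\label{cor:main}
Fix a DAG $\G$, a vertex $y$, and $0<\eps\le\eps_0$. Let $\ell-1$ be the largest number of compelled edges on a directed path ending at $y$. Suppose that $m\ge(k/\eps)^C$, and that every variable of level below $\ell$ has at least $3\log^{\ell-1}m$ values. Then the optimal cost of $(\eps,1/3)$-tracking $\{X_y=1\}$ is
\[
\Theta\Big(\frac{k}{\log(k+1)}\,\log^{\ell}m\Big)
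\]
messages, with constants that depend only on $n$ and $\eps$.
\end{corollary}

\subsection{The Number of Bits}
\label{sec:bits}

With many tags, each epoch contains an instance of counting distinct elements. We need Lemma~\ref{lem:wz} in a form that concerns additive error and expected cost.

\begin{lemma}
\label{lem:additive}
There is a constant $0<c_1\le1$ such that, in the setting of Lemma~\ref{lem:wz}, any protocol that estimates $|\bigcup_pS_p|$ to within $c_1\sqrt{s}$, with probability at least $2/3$, has expected cost at least $c_1ks$ bits on some input.
\end{lemma}
\begin{proof}
Choose $0<\alpha\le1/2$ with binary entropy at most $c_0/4$, and let $c_1=\min\{1,\alpha c_0,c_0/240\}$. Suppose that a cheaper protocol exists. We use it to obtain small relative error.

Each player sends its set to player $1$ if the set has size at most $\alpha s$, and otherwise sends a flag. This takes at most $k(c_0s/4+2)$ bits. If there is no flag, the union is known. Otherwise the union has size above $\alpha s$, so additive error $c_1\sqrt{s}$ is relative error at most $c_0/\sqrt{s}$. In that case take the median of three runs of the protocol, and abort if they need more than $60c_1ks\le c_0ks/4$ bits. By Markov's inequality, the failure probability is at most $7/27+1/20<1/3$. For large $s$ the total cost is below $c_0ks$, which contradicts Lemma~\ref{lem:wz}.
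\end{proof}

\begin{theorem}
\label{thm:bits}
Let $\lev(y)=\ell\ge2$ and $k\ge2$, assume~\eqref{eq:regime}, and suppose that every variable of level below $\ell$ has at least $3\eps^{-2}\log^{\ell-1}m$ values. Any algorithm that $(\eps,1/3)$-tracks $\{X_y=1\}$ has a cost of
\[
\Omega\Big(\frac{k}{\eps^2}\cdot\frac{\log^{\ell}m}{\log(k/\eps)}\Big)
\]
bits.
\end{theorem}
\begin{proof}
Let $s=\lfloor(c_1\gamma_0/(3\eps))^2\rfloor$, which is as large as we need when $\eps_0$ is small. The construction uses at most $s(b^{\ell-1}+1)+1$ values for each variable of $A$.

Fix an epoch and the stream before its Step~2. From the public coins, $k$ players can compute the states of all parties at that point without communicating. Given sets $S_1,\dots,S_k$, they simulate Step~2, with player $1$ also acting as the coordinator. It tells each site when to process its probes, and a site that has nothing more to send says so. If the algorithm sends $B$ bits during Step~2, the simulation uses $O(k+B)$ bits.

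By Lemma~\ref{lem:epoch}, a correct estimate determines $|U|$ to within $3\eps s/\gamma_0\le c_1\sqrt{s}$. So Lemma~\ref{lem:additive} gives a choice of sets for which $\mathbb{E}[B]=\Omega(ks)$. Fix this choice and proceed to the next epoch. The resulting stream does not depend on the coins, and~\eqref{eq:epochs} gives the bound.
\end{proof}

For a fixed DAG with $J$ at most polynomial in $\log m$ and $1/\eps$, Theorem~\ref{thm:all} matches this bound to within a factor $O(\log(k/\eps)\,(\log(1/\eps)+\log\log m))$.

\section{Special Cases and Extensions}
\label{sec:special}

\subsection{Trees, Na\"ive Bayes, and One More Edge}
Rooted trees, including the Na\"ive Bayes model, have no v-structure. For these, Theorem~\ref{thm:all} gives $O(n^2k\eps^{-2}\log(2/\delta)\log m)$ messages for domains of any size. The same holds for the complete DAG, so large depth or treewidth need not raise the exponent.

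On the other hand, one edge can raise it a great deal. The chain $X_2\to X_3\to\dots\to X_n$, with $X_1$ isolated, has $h=1$. After we add the edge $X_1\to X_3$, the blocks are $\{1,2\},\{3\},\dots,\{n\}$. Under the conditions of Corollary~\ref{cor:main}, with $k$ fixed, the cost of tracking $\{X_n=1\}$ rises from $\Theta(\log m)$ to $\Theta(\log^{n-1}m)$.

\subsection{Small Domains}
The construction of Section~\ref{sec:lower} remains valid with any smaller $b\ge1$. If $\ell\ge2$ and the domains have size $J\ge3$, we may cap $b$ at $\lfloor(J-2)^{1/(\ell-1)}\rfloor$. Under~\eqref{eq:regime}, the proof of Theorem~\ref{thm:messages} then gives
\[
\Omega\Big(\frac{k}{\log(k+1)}\cdot\min\{J,\log^{\ell-1}m\}\cdot\log m\Big)
\]
messages. Thus, for a fixed DAG with a v-structure, fixed $k$ and fixed $\eps\le\eps_0$, any bound of the form $f(J)\log m$ that covers all marginals must have $f(J)=\Omega(J)$. Without a v-structure, $f$ can be constant.

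\subsection{Deep Networks}
\label{sec:deep}
Our constants $\eps_0$ and $C$ deteriorate as $n$ grows. The following example has an absolute error parameter. It shows that the bound of Theorem~\ref{thm:all} cannot be replaced by a polynomial in $n$ and $\log m$.

\begin{theorem}
\label{thm:deep}
For every $\Delta\ge1$ there is a network with $n=2\Delta+3$ variables, in-degree two and domains of size at most $2^\Delta+1$, with the following property. For some $m=\Theta(\Delta^22^\Delta)$ and a single site, $(1/50,1/3)$-tracking the marginal of one binary variable costs at least $2^\Delta/3=\Omega(m/\log^2m)$ messages.
\end{theorem}
\begin{proof}
The roots are $T_0$ and $W_1,\dots,W_{\Delta+1}$. For $1\le l\le\Delta+1$, the variable $T_l$ has parents $T_{l-1}$ and $W_l$. Each $W_l$ takes values in $\{0,1,\#\}$. For $l\le\Delta$, the variable $T_l$ is either $*$ or a binary string of length $l$, and it is $*$ unless we specify otherwise. The queried variable $T_{\Delta+1}$ is binary, and it is $0$ unless we specify otherwise.

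Let $N=500n(\Delta+3)2^\Delta$. The stream begins with $N$ observations in which $T_0$ is the empty string, $W_1=0$ and all other $W_l=1$. Next come $N$ observations with $T_0=*$ and all $W_l=1$. Let $o(l,a,c)$ be the observation with $T_{l-1}=a$, $W_l=1$, $T_l=c$, and $W_{l'}=\#$ for all $l'\ne l$. Outside the tables of the roots, the only row without $\#$ that it touches is row $(a,1)$ of $T_l$.

Now traverse the binary tree of depth $\Delta$ in depth-first order. On descending from $a$ to $a0$, insert one copy of $o(|a|+1,a,a0)$. On descending later from $a$ to $a1$, insert $\Delta$ copies of $o(|a|+1,a,a1)$. At a leaf $a$, insert $o(\Delta+1,a,0)$ and then $o(\Delta+1,a,1)$.

The traversal inserts at most $(\Delta+3)2^\Delta$ observations. By Fact~\ref{fact:couple}, freezing the tables of the roots at time $2N$ changes every later probability by at most $0.001$. In the frozen model, $\#$ never occurs. With probability $1/4$, the string $T_0$ is empty and all $W_l=1$. The sample then reaches the current leaf with probability at least $(\Delta/(\Delta+1))^\Delta\ge1/e$.

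The second insertion at a leaf raises the probability of $T_{\Delta+1}=1$ in that leaf's row from $0$ to $1/2$, and changes no other row that the frozen model can reach. So it raises the true marginal by at least $1/(8e)-0.002>2/50$. As in Theorem~\ref{thm:messages}, it triggers a message with probability at least $1/3$. There are $2^\Delta$ leaves.
\end{proof}

\section{Conclusion}
For queries with additive error, the number of messages needed to track the MLE of a Bayesian network can be made independent of the sizes of its tables. For a fixed network, small error and large domains, the price is one more factor of $\log m$ for each compelled edge on the worst path to the queried variable. The logarithmic cost obtained in~\cite{ZTC18} therefore survives the removal of $\Gamma$ exactly for networks without v-structures.

Some questions remain open: (1)~to close the logarithmic gap between the bit bounds of Theorems~\ref{thm:all} and~\ref{thm:bits}, (2)~to find the exact cost for domains smaller than $\log^{\ell-1}m$, and (3)~to determine the exponent when observations arrive in random order, since our hard streams depend on their ordering.

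\end{document}
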